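\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\supp}{\textnormal{supp}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vv}{\bm{v}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\sE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{desideratum}{Desideratum}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Identifiability of Latent Action Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
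We revisit Lachapelle's identifiability theorem for \textit{latent action policy learning} (LAPO), which gives conditions under which every minimizer of an entropy-regularized reconstruction objective recovers the true actions up to relabeling. We give a short proof of the full theorem. One explicit formula shows that the optimal loss is zero. The three conclusions are then read off a single table of closed sets, whose cells are disjoint along each row and each column. The proof needs no separation theorem and does not use the continuity of the entropy.
\end{abstract}

\section{Introduction \& background}\label{sec:intro}
Imitating an expert by supervised learning requires a record of the expert's actions, which most videos lack. \textit{Latent action policy learning} (LAPO), due to Schmidt and Jiang~\cite{schmidt}, infers substitute labels from the video itself. An \textit{inverse dynamics model} (IDM) assigns a discrete label $\hat a$ to each transition $(\vx, \vx')$, and is trained together with a \textit{forward dynamics model} (FDM) that must recover $\vx'$ from $(\vx, \hat a)$. A policy is then fitted to these labels, and a small annotated dataset is used to translate them into real actions.

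This translation is easiest when the labels are just new names for the actions. Lachapelle~\cite[Theorem 1]{lachapelle} proved that they are, for every minimizer of an entropy-regularized objective and under four assumptions on the data. That proof obtains a zero-loss IDM from Vedenissoff's theorem on perfectly normal spaces, and then analyzes the two terms of the objective one after the other. The theorem has since served as an ingredient in the analysis of world models by Liu et al.~\cite[Condition F.7]{liu}, but we know of no second proof of it. For other models, continuity and connectedness are used by Kong et al.~\cite{kong} to identify discrete latent variables, and by Schur~\cite{schur} to make action labels consistent across states.

\medskip
\noindent\textbf{Contributions.} We first recall the setting of~\cite{lachapelle} (Sections~\ref{sec:dgp}--\ref{sec:LAPO}) and illustrate the two failures that must be excluded (Section~\ref{sec:unident}). We then state the theorem, with its hypotheses and conclusions unchanged, and explain what our proof removes (Section~\ref{sec:ident}). The proof is our contribution. It is given in full in the appendix and depends on none of the cited works.

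\section{Identifiability analysis of LAPO}
The model, desiderata, objective and assumptions in this section are those of~\cite{lachapelle}.

\subsection{Data-generating process}\label{sec:dgp}
Set $\gX := [0,1]^d$, $\gX' := [0,1]^{d'}$ and $\gA := \{1, \dots, k\}$. A density $p(\vx)$ on $\gX$, an expert policy $\pi$ and a transition map $\vg: \gX \times \gA \to \gX'$ generate the data through
\[
\vx \sim p(\vx), \qquad a \sim \pi(a \mid \vx), \qquad \vx' = \vg(\vx, a)\,.
\]
The learner sees only $(\vx, \vx')$, whose law is written $p(\vx, \vx')$. We write $p(a)$ for the probability of action $a$ and, when this is positive, $p(\vx \mid a)$ for the conditional density of the state.

\medskip
\noindent\textbf{Support notation.} Let $\supp[p(a)]$ be the set of actions of positive probability. For such an action, $S_a := \supp[p(\vx \mid a)]$ consists of the points of $\gX$ all of whose open neighborhoods have positive probability under $p(\vx \mid a)$. Finally, $\supp[p(\vx, a)] := \{(\vx, a) \mid p(a) > 0,\ \vx \in S_a\}$.

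\subsection{Desiderata}\label{sec:desiderata}
Labels take values in $\hat\gA := \{1, \dots, \hat k\}$. When action $a$ is played in state $\vx$, an IDM $\hat q$ outputs the label $\hat a$ with probability
\[
\vv(\hat a \mid \vx, a) := \hat q(\hat a \mid \vx, \vg(\vx, a))\,.
\]
This label should be nonrandom, should not vary with the state, and should determine the action.

\begin{desideratum}[Determinism]\label{des:1}
Some map $\vv: \supp[p(\vx, a)] \to \hat\gA$ satisfies $\vv(\hat a \mid \vx, a) = \mathbf{1}(\hat a = \vv(\vx, a))$ for all $(\vx, a) \in \supp[p(\vx, a)]$ and $\hat a \in \hat\gA$.
\end{desideratum}

\begin{desideratum}[Disentanglement]\label{des:2}
Some map $\vv: \supp[p(a)] \to \hat\gA$ satisfies $\vv(\vx, a) = \vv(a)$ throughout $\supp[p(\vx, a)]$.
\end{desideratum}

\begin{desideratum}[Informativeness]\label{des:3}
The map $a \mapsto \vv(a)$ is injective on $\supp[p(a)]$.
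\end{desideratum}

\subsection{The entropy-regularized LAPO objective}\label{sec:LAPO}
Let $H$ denote Shannon entropy and fix $\beta > 0$. The learner solves
\begin{equation}\label{prob}
\min_{\hat\vg \in \gG,\ \hat q \in \gQ}\ \sE_{p(\vx, \vx')} \Big[ \sum_{\hat a \in \hat\gA} \hat q(\hat a \mid \vx, \vx')\, \norm{\vx' - \hat\vg(\vx, \hat a)}_2^2 + \beta H\big(\hat q(\cdot \mid \vx, \vx')\big) \Big]
\end{equation}
over the following classes.

\begin{definition}[FDM hypothesis space]\label{def:G}
$\gG$ consists of all maps $\hat\vg: \gX \times \hat\gA \to \gX'$ such that each $\hat\vg(\cdot, \hat a)$ is continuous.
\end{definition}

\begin{definition}[IDM hypothesis space]\label{def:Q}
$\gQ$ consists of all continuous maps $(\vx, \vx') \mapsto \hat q(\cdot \mid \vx, \vx')$ from $\gX \times \gX'$ to the probability vectors on $\hat\gA$.
\end{definition}

Both terms in~\eqref{prob} are nonnegative, and the entropy vanishes exactly at point masses.

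\subsection{Two sources of unidentifiability}\label{sec:unident}
A model with zero loss may still split one action between two labels, or merge two actions into one label. To see this, take $d = d' = 1$, $\hat k = 2$ and $\vg(\vx, a) = a - 1$. Let $\vx$ be uniform on the union of $L := [0, 1/3]$ and $R := [2/3, 1]$, and let $r: [0,1] \to [0,1]$ be continuous, with $r = 0$ on $L$ and $r = 1$ on $R$.

\begin{example}[Splitting]\label{ex:split}
Let $k = 1$. The choice $\hat\vg = 0$ and $\hat q(2 \mid \vx, \vx') = r(\vx)$ has zero loss. It labels the only action $1$ on $L$ and $2$ on $R$, so Desideratum~\ref{des:2} fails.
\end{example}

\begin{example}[Merging; compare {\cite[Example 3]{lachapelle}}]\label{ex:merge}
Let $k = 2$, with an expert who plays $1$ on $L$ and $2$ on $R$. The choice $\hat\vg(\vx, \hat a) = r(\vx)$ and $\hat q(1 \mid \vx, \vx') = 1$ has zero loss. It labels both actions $1$, so Desideratum~\ref{des:3} fails.
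\end{example}

\subsection{Main identifiability result}\label{sec:ident}
The first two assumptions concern the dynamics. The last two exclude Examples~\ref{ex:split} and~\ref{ex:merge}, respectively.

\begin{assumption}[Continuity]\label{ass:cont}
Each map $\vg(\cdot, a)$, $a \in \gA$, is continuous.
\end{assumption}

\begin{assumption}[Injectivity]\label{ass:inj}
Each map $\vg(\vx, \cdot)$, $\vx \in \gX$, is injective.
\end{assumption}

\begin{assumption}[Connectedness]\label{ass:conn}
Each set $S_a$, $a \in \supp[p(a)]$, is connected.
\end{assumption}

\begin{assumption}[Overlap]\label{ass:overlap}
Any two of the sets $S_a$, $a \in \supp[p(a)]$, intersect.
\end{assumption}

\begin{theorem}[Lachapelle~\cite{lachapelle}]\label{thm:ident}
Let $\hat k \geq k$. Under Assumptions~\ref{ass:cont} and~\ref{ass:inj}, Problem~\eqref{prob} has a solution, and every solution $(\hat\vg, \hat q)$ satisfies
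\begin{enumerate}
    \item Desideratum~\ref{des:1};
    \item Desideratum~\ref{des:2}, if Assumption~\ref{ass:conn} also holds;
    \item Desideratum~\ref{des:3}, if Assumptions~\ref{ass:conn} and~\ref{ass:overlap} also hold.
\end{enumerate}
\end{theorem}

\noindent\textbf{Comparison with the original proof.} We owe to~\cite{lachapelle} the plan of showing first that the optimal loss is zero, and the roles played by connectedness and overlap. Both stages of that plan become simpler.

\textit{Reaching zero loss.} The original proof inverts the map $(\vx, a) \mapsto (\vx, \vg(\vx, a))$, shows that the graphs of the maps $\vg(\cdot, a)$ are closed and disjoint, and separates them using the perfect normality of metric spaces and Vedenissoff's theorem. It then normalizes the separating functions and extends the result to the unused labels~\cite[Lemmas 2 and 3, Proposition 4]{lachapelle}. Our observation is that, once $\vx$ is fixed, only $k$ \textit{points} need to be separated. The classical interpolation weights of Shepard~\cite{shepard,gordon}, written as products of distances, do this explicitly and vary continuously with the points. The same formula covers the unused labels.

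\textit{Using zero loss.} The original proof passes from ``almost everywhere'' to ``everywhere on the support'' once for each term of the objective, each time checking that the integrand is continuous and applying~\cite[Lemma 5]{lachapelle}. In between, it shows that each coordinate of the IDM is constant along each $S_a$. We instead form a $k \times \hat k$ table, whose cell $(a, \hat a)$ is the set of states where action $a$ is encoded as $\hat a$ and decoded exactly. The cells are closed, so the passage to the support happens once and is immediate from the definition of $S_a$. Disjointness along rows then prevents splitting, and disjointness along columns prevents merging.

\begin{remark}
The proof uses only the sign and the zeros of the two penalties. It therefore applies unchanged if $H$ is replaced by any nonnegative Borel function vanishing exactly at point masses, and the squared error by any nonnegative Borel function vanishing exactly when its two arguments agree.
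\end{remark}

\appendix
\newpage
\section*{Appendix}
We exhibit a model with zero loss, and then prove the theorem.

\begin{proposition}\label{prop:zero}
If $\hat k \geq k$ and Assumptions~\ref{ass:cont} and~\ref{ass:inj} hold, the minimum in~\eqref{prob} is attained and equals zero.
\end{proposition}

\begin{proof}
For $\hat a \in \hat\gA \supseteq \gA$, define the continuous nonnegative weight
\[
w_{\hat a}(\vx, \vx') := \prod_{b \in \gA \setminus \{\hat a\}} \norm{\vx' - \vg(\vx, b)}_2\,,
\]
an empty product being $1$. If $\vx' = \vg(\vx, a)$ for some $a \in \gA$, then $w_a > 0$ by Assumption~\ref{ass:inj}, while every other weight contains the zero factor $b = a$. If there is no such $a$, all weights are positive. Hence $q^*(\hat a \mid \cdot) := w_{\hat a} / \sum_{c \in \hat\gA} w_c$ belongs to $\gQ$, and it is the point mass at $a$ whenever $\vx' = \vg(\vx, a)$. Pair it with $\vg^*(\vx, \hat a) := \vg(\vx, \min\{\hat a, k\})$, which belongs to $\gG$. Both nonnegative terms of~\eqref{prob} then vanish at every transition $(\vx, \vg(\vx, a))$.
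\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
By Proposition~\ref{prop:zero}, solutions exist and have zero loss. Given a solution $(\hat\vg, \hat q)$, form the table with rows $a \in \gA$, columns $\hat a \in \hat\gA$ and cells
\[
C_{a, \hat a} := \big\{ \vx \in \gX \ :\ \hat q(\hat a \mid \vx, \vg(\vx, a)) = 1 \ \text{ and } \ \hat\vg(\vx, \hat a) = \vg(\vx, a) \big\}\,.
\]
The cells are closed, since $\vg$, $\hat\vg$ and $\hat q$ are continuous. Two cells in the same row are disjoint, since probabilities sum to one. Two cells in the same column are disjoint by Assumption~\ref{ass:inj}, since a common point would give $\vg(\vx, a_1) = \hat\vg(\vx, \hat a) = \vg(\vx, a_2)$.

Fix $a$ with $p(a) > 0$. As the loss is zero, both nonnegative terms of~\eqref{prob} vanish at $(\vx, \vg(\vx, a))$ for $p(\vx \mid a)$-almost every $\vx$. For such $\vx$, zero entropy makes $\hat q(\cdot \mid \vx, \vg(\vx, a))$ a point mass at some $\hat a$, and zero reconstruction error then gives $\vx \in C_{a, \hat a}$. The states lying in no cell of row $a$ thus form an open set of probability zero under $p(\vx \mid a)$. By the definition of the support,
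\[
S_a \subseteq C_{a, 1} \cup \dots \cup C_{a, \hat k}\,.
\]
The three statements follow.
\begin{enumerate}
    \item Each $\vx \in S_a$ lies in exactly one cell of row $a$. Call its column $\vv(\vx, a)$; the IDM gives this label probability one.
    \item A connected set covered by finitely many disjoint closed sets lies in one of them. So under Assumption~\ref{ass:conn}, $S_a \subseteq C_{a, \vv(a)}$ for some column $\vv(a)$, and $\vv(\vx, a) = \vv(a)$ on $S_a$.
    \item If Assumption~\ref{ass:overlap} also holds and $a_1, a_2 \in \supp[p(a)]$ are distinct, the cells $C_{a_1, \vv(a_1)} \supseteq S_{a_1}$ and $C_{a_2, \vv(a_2)} \supseteq S_{a_2}$ intersect. They therefore lie in different columns: $\vv(a_1) \neq \vv(a_2)$. \qedhere
\end{enumerate}
\end{proof}

\end{document}
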